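Claude

*Autonomous unpublished manuscript*

Research Note

# Linear programming solvability of cost-based abduction over arbitrary gates

## Abstract

Santos and Santos showed that linear programming solves cost-based abduction on an AND/OR graph whenever all of its cycles have even parity. We show that cycles govern linear programming for arbitrary gates. Take any library of cost functions over finite alphabets, with any rule stating which pairs of ports may be wired together, and allow arbitrary prices on individual values. We prove that the standard linear relaxation is exact on all networks built from the library if and only if it is exact on those consisting of a single cycle. Parity is replaced by a permutation, and for a finite library with alphabets of bounded size the condition can be tested in polynomial time. For Boolean gates wired from outputs to inputs, apart from one degenerate case, an exact library consists entirely of submodular gates or entirely of flow gates.

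## 1. Introduction

Cost-based abduction [4,14] looks for the cheapest set of assumptions that proves some given evidence. The knowledge base is a network of AND and OR gates, and the problem is NP-hard. Its linear relaxation nevertheless often has an integral optimum [14]. Santos and Santos [15] gave a structural reason: the constraint matrix is totally unimodular if every cycle passes between the two parents of an OR-node an even number of times.

Their argument is specific to AND and OR. Belief revision in general involves many-valued variables and arbitrary cost tables. Which gates, wired in which ways, guarantee that linear programming finds a best explanation?

When variables may be reused without limit, Kolmogorov, Thapper and Živný [10] answered this question through symmetric fractional polymorphisms of all arities. Unlimited reuse, however, excludes bipartite matching and matroid intersection, where exactness depends on each variable occurring only twice. Feder [7] studied such fan-out restrictions for Boolean satisfiability. Parity conditions for exactness are known for clauses [5] and for Boolean pairwise models (see [17]). The unimodularity theorems of [1,6] cover matchings and matroids, but the edge directions of general submodular functions do not form a unimodular system. As far as we know, no characterization has been available under restricted fan-out.

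We give one for all finite alphabets, assuming that every value may carry an arbitrary price. If the relaxation fails on any network built from a library, then it fails on a single cycle built from that library, and that cycle permutes a set of values (Theorem 2.11). For two-valued wires, the obstruction can be traced in the given network without repeating a wire (Theorem 2.9). We then obtain a decision procedure and classify the Boolean libraries whose wires run from outputs to inputs.

Two of our tools have precedents. Following ordered pairs of values through constraints is an idea from Takhanov [16] and Kolmogorov and Živný [11]. Our analysis of a minimal failure resembles that of minimal non-totally-unimodular matrices [3].

## 2. Solvability

**Definition 2.1.** A *gate* is a function $f:\prod_p A_p\to\mathbb R\cup\{\infty\}$, not identically $\infty$, where $p$ ranges over finitely many *ports* and each *alphabet* $A_p$ is finite. Its *tuples* are the arguments of finite cost.

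A *network* $N$ is a finite collection of gates together with *wires*. A wire joins two distinct ports with the same alphabet, possibly on the same gate. Each port has at most one wire, and a port with none is *free*. A *solution* selects a tuple for each gate so that the two ends of every wire agree.

*Prices* assign a real number $c_p(a)$ to each port $p$ and each $a\in A_p$. The cost of a solution is the sum of its gate costs and the prices of its values.

The linear program $L(N)$ selects a probability distribution on the tuples of each gate. It requires equal marginals at the two ends of every wire, and it minimizes the expected cost. An infeasible problem has value $\infty$.

**Definition 2.2.** $N$ is *exact* if, for all prices, the value of $L(N)$ equals the least cost of a solution.

For example, the AND gate imposes $x_q\le x_p$ and $x_q\le x_r$, and the OR gate imposes $x_q\le x_p+x_r$, each at zero cost. Equality gates distribute the value of a node to its children, and one-port gates clamp the evidence. Then $L(N)$ is the relaxation in [15]. A Bayesian network is treated in the same way, using the negative logarithms of its probability tables as gates.

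**Definition 2.3.** A *library* $\Gamma$ is a set of gates with a symmetric relation specifying which of their ports may be wired together. A network *over* $\Gamma$ uses copies of these gates and permitted wires. We call $\Gamma$ *exact* if every network over it is exact.

A library need not contain equality gates, so fan-out can be restricted. Next, we generalize parity.

**Definition 2.4.** A *face* of a gate is the set of its cheapest tuples under some choice of prices. For $k\ge2$, a *$k$-transition* between distinct ports $p$ and $q$ is a face of exactly $k$ tuples which take $k$ different values at $p$ and $k$ different values at $q$.

A transition thus defines a bijection from $k$ values at $p$ to $k$ values at $q$.

**Definition 2.5.** A *ring* consists of gates $g_1,\dots,g_n$, where $n\ge1$. Each $g_i$ has distinct ports $p_i,q_i$, and the only wires join $q_i$ to $p_{i+1}$, cyclically. The ring is *twisted* if, for some $k$, there are $k$-transitions from each $p_i$ to $q_i$ whose value sets agree across every wire and whose composition is not the identity.

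For Boolean ports, call a transition *odd* if it exchanges 0 and 1, and *even* otherwise. All transitions of the AND and equality gates are even. The transitions of the OR gate are the sides of the triangle $x_q=x_p+x_r$, and only the one between the two parents is odd. This is the parity of [15]. Larger alphabets allow other twists. The gate $x_q=x_p+1 \pmod 3$, wired to itself, is twisted with $k=3$, although no ring of such gates exchanges two values.

**Notation.** We identify a tuple with its 0-1 indicator vector, which has one coordinate for each port and value. A *marginal vector* is an average of such vectors.

We use two standard facts.

- The convex hulls of the faces of a gate form a polyhedral subdivision of its set of marginal vectors, and the least expected cost is affine on each cell. In particular, every marginal vector is in the relative interior of a cell, and the vertices of any nonempty face of a cell form a face of the gate.
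- If values are deleted from the alphabets, every face of the restricted gate is a face of the original gate. It suffices to give the deleted values a large price.

**Notation.** $N-e$ is $N$ with wire $e$ removed, so that its ends become free. For a vector $\nu$ indexed by all ports and values, $\delta\nu$ lists the differences $\nu_s-\nu_t$ over the wires $st$. Given a face $R_g$ of each gate, put
$$P(N,R)=\Big\{\nu\in\prod_g\operatorname{conv}R_g \;\Big|\; \delta\nu=0\Big\}.$$
Let $T_g$ be the span of the differences of tuples in $R_g$, and let $T=\bigoplus_g T_g$. A solution is *in $R$* if it uses a tuple of $R_g$ at each gate $g$.

**Lemma 2.6.**

1. *If $N$ is exact, every point of every $P(N,R)$ is a convex combination of solutions in $R$.*
2. *If $N$ is not exact, there are faces $R_g$ and a non-integral $\mu\in P(N,R)$ such that each $\mu_g$ is in the relative interior of $\operatorname{conv}R_g$, and $\delta$ is injective on $T$.*

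**Proof.** (1) Choose prices defining the faces $R_g$. If $P(N,R)$ is nonempty, it is the set of optimal marginal vectors of $L(N)$. Any vertex of this set becomes the unique optimal marginal vector after a small change of prices. By exactness, that vertex is a solution.

(2) Choose prices for which exactness fails, and let $\mu$ be a vertex of the set of optimal marginal vectors. It is not integral. Choose $R_g$ with $\mu_g$ in the relative interior of its hull. Suppose that $d\in T$ and $\delta d=0$. For small $\varepsilon$, both $\mu\pm\varepsilon d$ are feasible and the cost is affine between them. Both are therefore optimal, so $d=0$. □

We call $(R,\mu)$ as in part (2) a *core*. For a core, $P(N,R)=\{\mu\}$. Also, every value used by a tuple of $R_g$ has positive probability under $\mu$.

**Lemma 2.7.** *Let $(R,\mu)$ be a core of $N$, and let $e=st$ be a wire such that $N-e$ is exact. For some $k\ge2$, there are distinct values $a_i$ and solutions $x^i$ of $N-e$ in $R$, indexed by $i\in\mathbb Z_k$, such that*
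$$x^i_s=a_i,\qquad x^i_t=a_{i+1},\qquad \mu=\frac1k\sum_i x^i. \tag{1}$$
*The number $k$ is the same for all such wires. At either end of any such wire, the $x^i$ take $k$ different values.*

**Proof.** By Lemma 2.6, $\mu$ is a convex combination of solutions of $N-e$ in $R$. Regard each as an arc from its value at $s$ to its value at $t$. Since $\mu_s=\mu_t$, the coefficients form a circulation, so the arcs contain a simple directed cycle. The average of the solutions on this cycle lies in $P(N,R)$ and hence equals $\mu$. This gives (1), with $k\ge2$ because $\mu$ is not integral.

Every coordinate of $\mu$ is now a multiple of $1/k$, and $\mu_s$ is uniform on $k$ values. If another wire gives $k'$, then $1/k$ and $1/k'$ are integer multiples of each other, so $k=k'$. Finally, $k$ solutions whose average at a port is uniform on $k$ values must all differ there. □

**Lemma 2.8.**

1. *Joining two disjoint exact networks by one wire gives an exact network.*
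2. *A ring is exact iff it is not twisted.*

**Proof.** (1) The disjoint union is exact. If the joined network had a core, we could apply Lemma 2.7 to the new wire $st$. Using $x^1$ on the side of $s$ and $x^0$ on the side of $t$ would give an integral point of $P(N,R)=\{\mu\}$, which is impossible.

(2) Suppose the ring is twisted, and let $R$ consist of its transitions. The uniform distributions give a point of $P(N,R)$. A value moved by the composed permutation has positive probability at this point, but no solution in $R$ uses it. By Lemma 2.6, the ring is not exact.

Conversely, take a core of an inexact ring with $n$ gates. By part (1), Lemma 2.7 applies to every wire. Thus $\delta$ embeds $T$ in a space of dimension $n(k-1)$. Fix one wire and its solutions $x^i$. At each gate, the $k$ tuples $x^i_g$ differ at a wired port, so they are affinely independent. Hence $\dim T_g=k-1$ for every $g$.

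Any tuple of $R_g$ is therefore an affine combination of the $x^i_g$. Its value at a wired port shows that it equals one of them. The faces $R_g$ are consequently $k$-transitions, and by (1) their composition is a $k$-cycle. □

We first treat two-valued wires. A *closed trail* in a network is a closed walk that repeats no wire. It gives a ring if we take a fresh copy of a gate at each visit. The trail is *odd* if this ring is twisted with $k=2$.

**Theorem 2.9.** *A network whose wires have at most two values, and which has no odd closed trail, is exact.*

**Proof.** Suppose $N$ is not exact. Remove wires for as long as this remains true. At least one wire remains, and now $N-e$ is exact for every wire $e$. We find an odd closed trail.

Take a core. Lemma 2.7 holds with $k=2$ at every wire. Name the values of each wire 0 and 1, and record at its ends only the coordinate of value 1. For each wire $e$, let $u^e\in T$ be the difference of its two solutions from (1). Then $u^e$ is $\pm1$ at every wired port. With a suitable sign, $\delta u^e$ is 2 at $e$ and 0 elsewhere.

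**Claim.** *Two tuples of $R_g$ differ at an even number of wired ports.*

Let $d\in T$ be their difference, extended by zero, and write $\delta d=(m_e)$. The $m_e$ are integers, and injectivity gives
$$d=\sum_e \frac{m_e}{2}\,u^e.$$
At any wired port the left side is an integer and each $u^e$ is $\pm1$. Hence $\sum_e m_e$ is even. Modulo 2, this sum counts the wired ports at which $d$ is non-zero, which proves the claim.

Now fix a wire $e$, with solutions $x,\bar x$ from (1). They differ at every wired port.

**Claim.** *The wired ports of each gate can be paired so that each pair $p,q$ has a transition sending $(x_p,\bar x_p)$ to $(x_q,\bar x_q)$.*

Start from $z=x_g$. If $z$ disagrees with $\bar x_g$ at some wired port, consider the face of $\operatorname{conv}R_g$ obtained by fixing the wired ports at which they already agree. This face contains both tuples. The number of agreements with $\bar x_g$ at wired ports is a linear function that is not maximized at $z$. Some edge of the face therefore leads from $z$ to a tuple $z'$ with more agreements.

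The set $\{z,z'\}$ is a face of the gate. Every wired port that changes goes from its value in $x$ to its value in $\bar x$. By the first claim, there are evenly many such ports. Pair them arbitrarily and continue from $z'$. Each wired port changes exactly once, which proves the claim.

These pairings divide the wires into closed trails. The ordered pair of values given by $(x,\bar x)$ agrees across every wire except $e$, where it is reversed. The trail containing $e$ is therefore odd. □

Consider a binary AND/OR graph in which each OR-node has at most one child. A closed trail visits each OR-node at most once, so it splits into simple cycles whose parities add. For these graphs, the hypothesis of Theorem 2.9 is precisely the parity-balance of [15].

**Lemma 2.10.** *Suppose no ring over $\Gamma$ is twisted, and let $N$ be a network over $\Gamma$. If $\nu\in P(N,R)$ is supported on at most two values at each wired port, then $\nu$ is a convex combination of solutions in $R$.*

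**Proof.** Restrict each wire to the support of $\nu$. Transitions of the restricted gates are transitions of the original gates, so there is no odd closed trail. The restricted network is exact by Theorem 2.9. The surviving tuples of each $R_g$ form a face of the restricted gate, and Lemma 2.6 applies. □

We can now prove the main result. The idea is to unroll a failing network one wire at a time. Lemma 2.10 guarantees that the failure survives each step.

**Theorem 2.11.** *For any library $\Gamma$ over finite alphabets, the following are equivalent:*

1. *Every network over $\Gamma$ is exact.*
2. *Every ring over $\Gamma$ is exact.*
3. *No ring over $\Gamma$ is twisted.*

**Proof.** Clearly (1) implies (2), and Lemma 2.8 shows that (2) and (3) are equivalent. Assume (3), and suppose some network is not exact.

A *necklace* is a network over $\Gamma$ formed from disjoint networks $M_1,\dots,M_n$, called *beads*, where $n\ge1$. Each bead has two distinct free ports, its entry and exit, and the exit of each is wired to the entry of the next, cyclically. If $M_i$ has $w_i$ wires, the *weight* of the necklace is
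$$\sum_i(3^{w_i}-1).$$
Any network with a wire is a necklace with one bead. We may therefore choose an inexact necklace $N$ of least weight.

If the weight is zero, the components of $N$ are paths and rings, and Lemma 2.8 makes $N$ exact. So we may assume that $M_1$ has a wire $e'=s't'$. Let $e=st$ join the entry $s$ of $M_1$ to the exit $t$ of $M_n$.

The necklace $N-e'$ has smaller weight, so it is exact. Each bead is exact, since it either has no wires or is itself a one-bead necklace of smaller weight. By Lemma 2.8, $N-e$ is exact as well.

Take a core $(R,\mu)$ of $N$. Lemma 2.7 gives $k$ solutions $x^i$ of $N-e$ and $k$ solutions $y^i$ of $N-e'$. Label the supported values of $e$ by $\mathbb Z_k$, and index the solutions so that
$$x^i_s=i,\qquad x^i_t=i+1,\qquad y^i_s=y^i_t=i.$$
Indices and values are read modulo $k$. Let $S$ be the set of solutions of $N-e-e'$ in $R$.

**Claim 1.** *If $z\in S$ has $z_s=a$ and $z_t=b$, where $a<b\le a+k$, then*
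$$z=\sum_{m=a}^{b-1}x^m-\sum_{m=a+1}^{b-1}y^m. \tag{2}$$

The vector $\delta(z-\mu)$ vanishes away from $e$ and $e'$. On each of these wires it is a zero-sum vector on the $k$ supported values. By (1), all such vectors are spanned by the $\delta(x^i-\mu)$ and $\delta(y^i-\mu)$. Since $\delta$ is injective on $T$, the vector $z-\mu$ is spanned by the $x^i-\mu$ and $y^i-\mu$.

Both families average to $\mu$. The difference of the two sides of (2) can therefore be written as
$$\sum_i u_ix^i+\sum_i v_iy^i,\qquad\text{with }\sum_i u_i=\sum_i v_i=0.$$
The two sides agree at $s$ and at $t$. This gives $u_i+v_i=0$ and $u_{i-1}+v_i=0$ for all $i$. Thus $u$ is constant, so $u=v=0$. This proves Claim 1.

Place $y^0,x^0,y^1,x^1,\dots,y^{k-1},x^{k-1}$ on a circle in this order. At port $s'$, each supported value is taken by exactly one $x^j$ and exactly one $y^i$. Join these two points by a chord, and do the same for $t'$. We obtain two perfect matchings. Each $x^j$ agrees at $s'$ and $t'$, while the map $y^i_{s'}\mapsto y^i_{t'}$ is a $k$-cycle. Hence the chords form a single cycle through all $2k$ points.

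A chord $y^ix^j$, written with $i\le j<i+k$, excludes some pairs of values:
$$(z_s,z_t)\ne(a,b)\quad\text{whenever } z\in S,\quad j<a<i+k,\quad i<b\le j. \tag{3}$$
Indeed, if $z$ had these values, apply (2) with $a$ and $b+k$. The right side subtracts $y^i$ and does not contain $x^j$. The coordinate defining the chord would then equal $-1$ in $z$.

**Claim 2.** *No two chords cross.*

Suppose $y^ix^j$ and $y^{i'}x^{j'}$ cross. After exchanging their names if necessary, we have
$$i<i'\le j<j'<i+k.$$
Put $l=j+1$. We move two tokens on $\mathbb Z_k$ in three phases:
$$(i,i')\longrightarrow(i,l)\longrightarrow(i',l)\longrightarrow(i',i).$$
In each step, one token rests at a value $r$ and the other advances from $b$ to $b+1$. The tokens never meet. At every step, (3) excludes one of the pairs $(r,b+1)$ and $(b,r)$:

| Resting value $r$ | Steps | Excluded $(z_s,z_t)$ | Chord used |
|---|---|---|---|
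| $i$ | $i'\le b<l$ | $(i+k,\,b+1)$ | $y^{i'}x^{j'}$ |
| $l$ | $i\le b<i'$ | $(l,\,b+1)$ | $y^ix^j$ |
| $i'$ | $l\le b<i+k$ | $(b,\,i')$ | $y^ix^j$ |

Build a network over $\Gamma$ with one copy of $N-e-e'$ for each step. Wire port $t$ of each copy to port $s$ of the next, cyclically. On the copy for a step, use the faces $R_g$ and the marginal vector $(y^r+x^b)/2$. All wire equations hold, since the tokens finish on the same set of values on which they began.

By Lemma 2.10, this point is a convex combination of solutions whose restriction to each copy lies in $S$. In the copy for a given step, they all have $z_s\in\{r,b\}$ and $z_t\in\{r,b+1\}$. One of the two mixed pairs is excluded, so
$$\mathbf 1[z_s=r]-\mathbf 1[z_t=r]$$
is either nonnegative on all these solutions or nonpositive on all of them. Its average is zero, so it vanishes on each.

Each solution therefore follows one token through all the steps. It starts at $i$ and ends at $i'$, or the reverse. This violates the closing wire and proves Claim 2.

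It follows that every chord joins neighbours on the circle. Otherwise there would be points on both sides of a chord, and the rest of the cycle would have to cross it. The two matchings are thus $\{y^ix^i\}$ and $\{x^iy^{i+1}\}$.

Rename $s'$ and $t'$ if necessary so that the first matching belongs to $s'$. Label the values of $e'$ so that $x^i_{s'}=x^i_{t'}=i$. Then
$$z_{s'}=z_s,\qquad z_t=z_{t'}+1 \tag{4}$$
holds for every $x^i$ and $y^i$. These are linear conditions on indicator vectors, so by (2) they hold for every $z\in S$.

Now replace $M_1$ by two copies $M',M''$ of $M_1-e'$. Enter $M'$ at $s$ and leave it at $s'$. Enter $M''$ at $t'$ and leave it at the former exit of $M_1$. This gives a necklace $N^*$ over $\Gamma$. Its weight is smaller, because $2(3^{w_1-1}-1)<3^{w_1}-1$. Hence $N^*$ is exact.

Copying $R$ and $\mu$ to both new beads satisfies all wire equations of $N^*$. By Lemma 2.6, $N^*$ has a solution in these faces. Its restriction to $M'',M_2,\dots,M_n$ is a member $z''$ of $S$.

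Its restriction to $M'$ also extends to a member $z'$ of $S$. For $n=1$ there is nothing to add. For $n>1$, its value at the former exit of $M_1$ is supported by $\mu$, so some $x^i$ takes that value, and we use this $x^i$ on $M_2,\dots,M_n$.

The wires of $N^*$ and (4) now give
$$z'_s=z''_t=z''_{t'}+1=z'_{s'}+1=z'_s+1\pmod k.$$
Since $k\ge2$, this is a contradiction. □

The criterion can be tested directly. Assume that gates are given by lists of tuples with rational costs.

**Proposition 2.12.** *Exactness of a finite library is decidable in polynomial time when the alphabet size is bounded by a constant. Without this bound it is PSPACE-complete. For a network over an exact library, with rational prices, a best solution can be found in polynomial time if one exists.*

**Proof.** Whether a given set of tuples is a face can be tested by a linear program in the prices. Form a directed graph whose vertices consist of a port and an ordered list of distinct values at that port. An arc applies a transition and then crosses a permitted wire. A twisted ring exists iff some vertex reaches a different ordering of the same values at the same port. For bounded alphabets, all transitions can be listed and this graph searched in polynomial time. In general, a path can be guessed in polynomial space.

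For hardness, it is PSPACE-complete to decide whether some composition of given partial injections of a finite set and their inverses has a cycle of length at least two. This is the aperiodicity problem for inverse automata [2]. Make the graph of each nonempty injection a two-port gate of zero cost, and permit all wires. Such a composition exists exactly when there is a twisted ring.

To solve a network, fix its ports one at a time to values that preserve the optimum of $L(N)$. Fixing values creates no new transitions, so exactness persists and a suitable value always exists. □

The test also gives a sufficient condition for an individual abduction or belief revision problem. Take its own gates as the library and its own wires as the permitted ones. If this library has no twisted ring, linear programming solves the problem for all prices and all clampings of evidence.

We next make the condition explicit for Boolean gates. In a *circuit library*, all alphabets are $\{0,1\}$, every port is an input or an output, and the permitted wires are those from any output to any input. Directed cycles are allowed.

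A gate is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$. It is a *flow gate* if, after its inputs are complemented, the tuples of every two-element face differ either at one port, or at two ports in opposite directions. This is the edge description of M$^\natural$-convexity [1,12]. The AND and equality gates are submodular, and the OR gate is a flow gate.

**Theorem 2.13.** *Suppose a circuit library has a transition between two inputs and a transition between two outputs. Then it is exact iff all its gates are submodular or all its gates are flow gates. If either kind of transition is missing, the library is exact iff every input-output transition is even.*

**Proof.** A ring has as many input-input passages as output-output passages. Moreover, an input-output transition forms a ring by itself. Together with Theorem 2.11, these facts prove the last assertion.

Suppose both kinds are present. Any input-input transition forms a ring with any output-output transition. Hence the library is exact iff all input-output transitions are even and all remaining transitions have one common parity.

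This holds with odd common parity iff every transition becomes odd when the inputs are complemented. Among three changing ports, two must change in the same direction. The condition therefore says exactly that every gate is a flow gate.

It holds with even common parity iff the tuples of every two-element face are comparable. Submodular gates have this property, since their faces are closed under $\wedge$ and $\vee$.

Conversely, assume the property and take tuples $x,y$ of a gate $f$. Let $R$ be the face with $(x+y)/2$ in the relative interior of its hull. All tuples of $R$ agree with $x$ and $y$ wherever these two agree. Choose $z\in R$ with the most ones. Every edge of $\operatorname{conv}R$ at $z$ leads downward, so $z\ge(x+y)/2$. Hence $z=x\vee y$, and similarly $x\wedge y\in R$. These two tuples are cheapest under the prices defining $R$. Comparing their total cost with that of $x$ and $y$, the prices cancel, and submodularity follows. □

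Exactness for each of these two classes is classical [12], and a maximality theorem for the flow class is known for trading networks [9]. Theorem 2.13 derives both classes from one parity condition and shows that, outside the degenerate case, there is no third.

Finally, for libraries containing a gate of abduction, a failure cannot in general be repaired by a different linear program. By a *formulation* of $N$ we mean a system of linear inequalities that projects onto the convex hull of the vectors (solution, total gate cost).

**Proposition 2.14.** *Let an inexact circuit library contain the AND gate or the OR gate, and have a transition between two outputs. For infinitely many $n$, it has an $n$-gate network for which every formulation has $2^{\Omega(n^{1/4})}$ inequalities.*

**Proof.** Restricting gates to faces selects a face of the convex hull, provided a solution remains. Passing to a face or a projection does not increase the number of inequalities needed.

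Both AND and OR have a transition between two inputs. Any two ports can thus be connected by a wire or through one transition. Inserting a fixed twisted ring, opened at a wire, reverses the parity of the connection. We can therefore impose equality or negation between any two ports using a bounded number of gates.

The OR gate has a face saying that exactly one of $1-x_q,x_p,x_r$ equals 1. Chains of these faces, linked by negations, express "exactly one" for more variables. So $O(m^2)$ gates describe the perfect matchings of $K_m$, whose polytope needs $2^{\Omega(m)}$ inequalities for even $m$ [13].

The AND gate has the face $\{000,111\}$, which copies a variable, and the face $x_r=1$, which imposes $x_q\le x_p$. With negation, $O(m^2)$ gates describe the stable sets of any $m$-vertex graph. For some graphs this polytope needs $2^{\Omega(\sqrt m)}$ inequalities [8]. □

## 3. Conclusion

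For finite alphabets and arbitrary prices, linear programming is exact on every network over a library precisely when it is exact on every ring. The only obstruction is a cycle that permutes a set of values, and the odd cycles of cost-based abduction are its two-valued instance. The criterion covers both restricted and unrestricted fan-out, and it is decidable for finite libraries.

The characterization concerns libraries. For one fixed network our conditions are only sufficient, since the rest of the network may neutralize a twisted cycle. We also leave open whether Theorem 2.9 extends to larger alphabets, that is, whether an inexact network always has a twisted closed trail.
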